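# Discounted Single-Controller Markov Games with Stopping in an Exogenous Environment: Nearly Linear Time for a Fixed Number of Controlled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted zero-sum Markov games with finite action sets in which both players may stop, one player controls the transitions, and the discount factor depends on the state. The state consists of an uncontrolled environment, which is an arbitrary countable Markov chain, and a controlled component with $d$ values. A standard growth condition allows unbounded rewards and defines an effective horizon $H$. We show that the value and an equilibrium can be approximated within $\varepsilon$, in the associated weighted norm, by $(\log H)^{O(d)}\log(1/\varepsilon)$ policy evaluations. This count depends neither on the size of the environment nor on how often the control changes. If the environment is finite, and $d$ and the number of actions are fixed, the expected number of arithmetic operations is nearly linear in the number of transitions. The result covers optimal switching with any fixed number of modes.

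## 1 Introduction

In many control and stopping problems, only a small part of the state responds to decisions. A plant has a few operating modes, and a contract has a few tariffs. Prices, demand and interest rates evolve regardless of these choices and may require a very large state space [8]. The discount factor varies with the state and is close to one when decisions are frequent. For a fixed policy, the expected reward solves one linear system. We ask how many such systems are needed to solve the game.

We first recall what is known with control. Ghosh and Mallikarjuna Rao [11] prove the existence of equilibria when both players control and stop. Cavazos-Cadena and Hernández-Hernández [5] treat a controller playing against a stopper. Feng and Guo [10] allow state-dependent discounting and unbounded rewards, and compute approximate equilibria by value iteration. Their iteration bound is linear in the effective horizon $H$, as are the standard bounds for policy and strategy iteration [14]. For one decision maker, interior point methods depend only logarithmically on $H$, but their iteration bound grows as the square root of the number of states [16]. The values of general concurrent games can now be approximated in polynomial time [2].

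More is known when the only decision is to stop. Howard-type and forward algorithms solve finite stopping games exactly [3, 15]. For obstacle problems with a symmetric matrix, Chen, Peng and Wang [6] obtain nearly linear time in the Laplacian case, and Vladu [19] uses about $n^{1/3}$ linear systems for $n$ states. Switching between two modes reduces to a double obstacle problem [13]. With more modes, a standard method solves one stopping problem for each permitted switch [4], and an optimal policy may switch on the order of $H$ times.

The gap concerns repeated control. We know of no earlier bound on the number of linear systems that is both independent of the environment and polylogarithmic in $H$, even for optimal switching among three modes. Nor do we know of a nearly linear time algorithm for that problem.

We prove both bounds for every fixed number $d$ of controlled states, assuming that only one player affects the transitions. First, we reduce a control problem with $d$ controlled states to polylogarithmically many problems with $d-1$ controlled states. This reduction is the main contribution. Second, we include both players' stopping decisions and obtain the value and an $\varepsilon$-Nash equilibrium from $(\log H)^{O(d)}\log(1/\varepsilon)$ policy evaluations (Theorems 5.1 and 5.3). Third, for finite environments and bounded action sets, we obtain nearly linear time (Theorem 5.2). The exponent of the logarithm is large, so these results concern complexity rather than practical speed. Games in which both players affect the transitions are not covered.

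Section 2 states the model. Section 3 collects the auxiliary results, and Section 4 proves the reduction. Section 5 gives the algorithms, and Section 6 applies them to a queue.

## 2 Problem formulation

Let $S$ be a countable set, and let $X=S\times\{1,\dots,d\}$. For $x=(s,i)$, write $[x]=s$ and call $s$ the *environment*. The players have finite action sets $A(x)$ and $B(x)$. The remaining data are a transition law $p$, a running reward $r(x,a,b)$, terminal rewards $g_1,g_2$, discount factors $\alpha(x)\in(0,1)$, and a failure set $D\subset X$.

A strategy of player $k$ consists of a history-dependent randomized policy $\pi^k$ and a stopping time $\theta^k$. Let $\sigma_D$ be the entrance time of $D$. Put $\theta=\theta^1\wedge\theta^2\wedge\sigma_D$ and $\Gamma_t=\prod_{n<t}\alpha(X_n)$. Player 1 maximizes, and player 2 minimizes,

$$
J(x,\pi^1,\theta^1,\pi^2,\theta^2)=E_x\Big[\sum_{t<\theta}\Gamma_t r(X_t,A_t,B_t)+\Gamma_\theta\big(g_1(X_\theta)I_{\{\theta^1\le\theta^2\}}+g_2(X_\theta)I_{\{\theta^2<\theta^1\}}\big)I_{\{\theta<\sigma_D\}}\Big].\tag{2.1}
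$$

**Assumption 2.1.**

(a) The transition law $p(y\mid x,a)$ does not depend on the action of player 2.

(b) There is a stochastic matrix $p_0$ on $S$ such that $\sum_{[y]=s'}p(y\mid x,a)=p_0(s'\mid[x])$ for all $x,a,s'$.

(c) There are $V_0:S\to[1,\infty)$, $c_0>0$ and $m\ge1$ such that $\bar\alpha m<1$, where $\bar\alpha=\sup\alpha$, and

$$
\sum_{s'}p_0(s'\mid s)V_0(s')\le mV_0(s),\qquad \max\{|r(x,a,b)|,|g_1(x)|,|g_2(x)|\}\le c_0V_0([x]).
$$

We write $V_0(x)$ for $V_0([x])$ and set

$$
H=\max\{2,(1-\bar\alpha m)^{-1}\},\qquad \Lambda=\lceil\log_2H\rceil+8.
$$

**Remark.** Part (a) is the single-controller condition [18]. Player 2 still affects the rewards and may stop. Part (b) says that the environment is exogenous. Part (c) is the growth condition of [10], with a weight depending on the environment. For bounded rewards, take $V_0\equiv1$ and $m=1$. The discount factor and the failure set may depend on both components of the state.

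For $x\in D^c$, let $\mathbb I_\alpha u(x)$ be the value of the matrix game with entries

$$
r(x,a,b)+\alpha(x)\sum_{y\in D^c}p(y\mid x,a)u(y).\tag{2.2}
$$

We use the following result of Feng and Guo [10, Theorems 3.4 and 4.2]. Under Assumption 2.1(c), the game has a value $J$. On $D^c$, it is the unique function with $J/V_0$ bounded that satisfies

$$
J=\max\{\min\{\mathbb I_\alpha J,g_2\},g_1\}.\tag{2.3}
$$

In particular, $|J|\le c_0V_0$.

**Definition 2.2.** A strategy pair is an *$\varepsilon$-Nash equilibrium with weight $V_0$* if, from every $x\in D^c$, the strategy of player 1 guarantees at least $J(x)-\varepsilon V_0(x)$ and that of player 2 guarantees at most $J(x)+\varepsilon V_0(x)$.

**Definition 2.3.** A *policy evaluation* solves $u=f+Qu$ to a prescribed uniform accuracy, where $f$ is bounded and $Q$ is a nonnegative matrix with row sums at most $1-1/H$. A *local update* computes new data above each $s\in S$ from the data above $s$ and its successors under $p_0$. One step of value iteration is a local update.

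## 3 Preliminaries

From now on, $\|\cdot\|$ is the supremum norm. All functions in Sections 3 and 4 are bounded, and the constants in $O(\cdot)$ are absolute.

A *control problem* has a countable state space $Y$, finite action sets, a bounded reward $r(x,a)$ and a nonnegative kernel $Q(y\mid x,a)$, which includes the discount. It also has an *environment*. This is a countable set $S$, a map $x\mapsto[x]$ from $Y$ to $S$, and a nonnegative matrix $P$ on $S$ with $P1\le1-1/H$, such that

$$
\ell(s'\mid x,a):=P([x],s')-\sum_{[y]=s'}Q(y\mid x,a)\ge0.\tag{3.1}
$$

We call $\ell$ the *leak*. The problem is *lossless* if $\ell\equiv0$. It has *width $d$* if at most $d$ states lie above each $s$. Its value $v$ is the fixed point of

$$
Tu(x)=\max_a\Big\{r(x,a)+\sum_yQ(y\mid x,a)u(y)\Big\}.
$$

The operator $T$ is monotone, and $T(u+c)\le Tu+(1-1/H)c$ for constants $c\ge0$. A function $u$ is a *subsolution* if $u\le Tu$, and a *supersolution* if $u\ge Tu$. The *error* of a subsolution is $v-u$.

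For a pure stationary policy $\sigma$, write $r^\sigma$, $Q^\sigma$ and $v^\sigma$ for its reward, kernel and value. Put $\ell^\sigma(x)=\sum_{s'}\ell(s'\mid x,\sigma(x))$. Its *leak probability* is $\rho^\sigma=(I-Q^\sigma)^{-1}\ell^\sigma$. Since $(I-Q^\sigma)1=1-P1+\ell^\sigma$,

$$
1-\rho^\sigma=(I-Q^\sigma)^{-1}(1-P1)\ge0.\tag{3.2}
$$

**Lemma 3.1.**

(a) Let $c\ge0$. If $u-Tu\le u'-Tu'+c/H$ wherever $u>u'+c$, then $u\le u'+c$. In particular, $u\le Tu+c$ implies $u\le v+Hc$, and $u\ge Tu-c$ implies $u\ge v-Hc$.

(b) The maximum of two subsolutions is a subsolution. If $u$ is a subsolution and $\sigma$ is greedy for $u$, that is, attains $Tu$, then $v^\sigma\ge u$.

(c) If $\|u-v\|\le\Delta$, then $u-2H\Delta$ is a subsolution with error at most $3H\Delta$.

*Proof.* (a) Suppose that $c':=\sup(u-u')>c$. Wherever $u>u'+c$,

$$
u-u'\le Tu-Tu'+c/H\le(1-1/H)c'+c/H.
$$

Taking the supremum gives $c'\le c$, a contradiction.

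(b) This follows from monotonicity, and from (a) applied to the operator of $\sigma$.

(c) We have $Tu\ge u-2\Delta$, so $T(u-2H\Delta)\ge u-2\Delta-2(H-1)\Delta$. The error is at most $(2H+1)\Delta$. ∎

A *call* with tolerance $\tau$ returns a subsolution with error at most $\tau$. A policy evaluation is a call on a problem with one action per state. A call is *short* if a function within $H^{O(1)}\tau$ of the value is already known. A *halving* turns an approximation within a known distance $\Delta$ of the value into one within $\Delta/2$. By Lemma 3.1(c), $O(\Lambda)$ halvings answer a short call.

We use three constructions.

*Shifting by $u$.* Replace $r$ by $r+Qu-u$. This subtracts $u$ from the value, from every policy value and from every subsolution.

*Termination at rate $k$ with payoff $f$.* For $k:S\to[0,\infty)$, the equation $z=Tz+k(f-z)$ describes a control problem with reward $(r+kf)/(1+k)$, kernel $Q/(1+k)$ and environment matrix $P/(1+k)$. Width and losslessness are preserved. If $k$ is a constant $\mu$, then (3.2) gives, for the leak probabilities of the new problem,

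$$
\mu\big((1+\mu)I-Q^\sigma\big)^{-1}1\le1-\rho^\sigma.\tag{3.3}
$$

*Pairing with $\sigma$.* Put $K=Q^\sigma$. The states of the paired problem are the pairs $(\bar x,x)$ with $[\bar x]=[x]$. The first coordinate, called the *guide*, follows $\sigma$, and the second is controlled. The reward is $r(x,a)$. With the convention $0/0=0$, the kernel is

$$
\bar Q(\bar y,y\mid\bar x,x,a)=\frac{K(\bar x,\bar y)\,Q(y\mid x,a)}{P([x],[y])}.
$$

Its sum over $y$ is at most $K(\bar x,\bar y)$, and its sum over $\bar y$ is at most $Q(y\mid x,a)$. Hence the paired problem has width $d$ over the environment $(Y,K)$, and its operator $\bar T$ satisfies

$$
f\ge0\ \text{ and }\ W(\bar y,y)\le f(y)\ \text{ for all pairs}\quad\Longrightarrow\quad\bar TW(\bar x,x)\le Tf(x).\tag{3.4}
$$

If the original problem is lossless, both sums are equalities. In that case $(\bar x,x)\mapsto v(x)$ is the fixed point of $\bar T$, and

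$$
\bar T(h+W)=Kh+\bar TW\quad\text{for every function $h$ of the guide}.\tag{3.5}
$$

The next lemma is a penalty argument. It replaces the opponent's stopping decision by additional state-dependent discounting.

**Lemma 3.2.** Let $u^*=\min\{g,Tu^*\}$, and let $u_0$ be given with $\|u_0-u^*\|\le\Delta$. A function within $\Delta/2$ of $u^*$ is obtained by $O(\Lambda)$ short calls on problems

$$
z=(1-q)Tz+qf,\qquad q:Y\to[0,1].
$$

These problems have the same environment and width as $T$.

*Proof.* Let $B=\lceil\ln(21H)\rceil\ge4$ and $\tau=e^{-8B}$, and rescale so that $\Delta=2B$. The function $\zeta^*=Tu^*-u^*$ is nonnegative and vanishes where $u^*<g$.

Given $u=u_n$, put $\zeta=Tu-u$ and $U=\{u>g+1\}$. On $U$, take $q=1$ and $f=u-1$. Elsewhere, take $q=|\zeta|/(2+|\zeta|)$ and $f=u-\operatorname{sgn}\zeta$. Let $u'$ be the value of the resulting problem, and let $u_{n+1}$ be the output of a call with tolerance $\tau$. We perform $4B$ steps.

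Put $h=u'-u$ and $\zeta'=Tu'-u'$. Then $h=-1$ on $U$, and $\zeta'=(\zeta+|\zeta|h)/2$ off $U$. Thus $\zeta'\ge\zeta$ where $h>1$, and $\zeta'\le\zeta$ where $h<-1$. Lemma 3.1(a) gives $|h|\le1$. Therefore the calls are short, and all exact and computed iterates stay within $7B$ of $u^*$. Moreover,

$$
\sup(u_{n+1}-g)\le\max\{\sup(u_n-g)-1,\,2\}+\tau.
$$

Since $u_0\le g+2B$, the last iterate is at most $g+3$.

Define $\Phi(u)=\zeta^+e^{u^*-u}$ and $\Psi(u)=\zeta^-e^{u-u^*}$. Off $U$,

$$
\zeta'=\tfrac12(1+h)\zeta^+-\tfrac12(1-h)\zeta^-.
$$

Since $1\pm h\le e^{\pm h}$, we have $\Phi(u')\le\Phi(u)/2$ and $\Psi(u')\le\Psi(u)/2$ there. On $U$, the inequality $Tu'\ge Tu-1$ gives $\zeta'\ge\zeta$, and hence $\Psi(u')\le\Psi(u)/e$. Also $u'>g\ge u^*$ on $U$, so $\Phi(u')\le\zeta^*+14B$ there.

Replacing $u'$ by $u_{n+1}$ multiplies these bounds by at most $e^\tau\le1.1$ and adds at most $2\tau e^{7B}\le1$. By induction,

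$$
\Phi(u_n)\le0.55^n\Phi(u_0)+1.1\zeta^*+17B,\qquad\Psi(u_n)\le0.55^n\Psi(u_0)+3.
$$

Initially, $\Phi(u_0)\le(\zeta^*+4B)e^{2B}$ and $\Psi(u_0)\le4Be^{2B}$. Since $0.55^4<e^{-2}$, the last iterate $u$ satisfies $\Phi(u)\le2.1\zeta^*+21B$ and $\Psi(u)\le21B$.

Where $u^*>u+B$, it follows that $\zeta\le\zeta^*+B/H$. Where $u>u^*+B$, we have $u^*<g$, so $\zeta^*=0$ and $-\zeta\le B/H$. Two applications of Lemma 3.1(a) give $\|u-u^*\|\le B$. ∎

We will use the following observation twice.

**Lemma 3.3.** Let $\rho:Y\to[0,1]$, $0<\beta<1$ and $0<\delta'\le M$. Suppose that a subsolution has error at most $M$ everywhere and at most $\delta'$ on $\{\rho\ge1-\beta\}$. Suppose also that one round of some procedure, given an error bound $\delta\le M$, increases the subsolution and leaves error at most $\delta\rho+\beta\delta'/2$. Then $\lceil\beta^{-1}\ln(2M/\delta')\rceil$ rounds give error at most $\delta'$.

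*Proof.* Each round replaces the bound $\delta$ by $\max\{\delta',(1-\beta)\delta+\beta\delta'/2\}$. After $n$ rounds, the bound is at most $\max\{\delta',\delta'/2+M(1-\beta)^n\}$. ∎

## 4 The reduction of the width

This section reduces width $d$ to width $d-1$, first for lossless problems and then for general ones.

In a lossless problem, we pair the controlled state with a guide that follows the current policy. While the two are apart, the controlled state has only $d-1$ possible positions. We charge a price for each period apart, and double it wherever leaving the guide remains profitable. The final prices bound the possible improvement from above, while each price increase can be earned by some policy. The multiplicative updates are in the spirit of algorithms for positive linear programs [17].

**Lemma 4.1.** In a lossless problem of width $d$, let a subsolution with error at most $\Delta$ be given. A subsolution with error at most $(1-\frac1{2\Lambda})\Delta$ is obtained by $\Lambda$ short calls of width $d-1$ and $\Lambda$ short policy evaluations.

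*Proof.* After shifting and scaling, the given subsolution is $0$ and $0\le v\le1$. Choose $\sigma$ with $r^\sigma=T0\ge0$, and pair with $\sigma$.

For a price $\gamma:Y\to[0,\infty)$, consider the equation

$$
w(\bar x,x)=\bar Tw(\bar x,x)-\gamma(\bar x)\quad(\bar x\ne x),\qquad w(x,x)=0.\tag{4.1}
$$

This is a control problem of width $d-1$ on the off-diagonal pairs. It is empty if $d=1$. Its value $w_\gamma$ is nonincreasing in $\gamma$. By $\bar T0\ge0$, (3.4) and Lemma 3.1(a),

$$
-H\|\gamma\|\le w_\gamma(\bar x,x)\le v(x).\tag{4.2}
$$

Set $\gamma_0\equiv1/(8H)$, $U_{-1}=Y$ and $\tau=1/(8H\Lambda)$. For $0\le n<\Lambda$, let $w_n$ be the output of a call on (4.1) with price $\gamma_n$ and tolerance $\tau$. Define

$$
U_n=\{x\in U_{n-1}:\bar Tw_n(x,x)\ge\gamma_n(x)\},\qquad\gamma_{n+1}=\gamma_n+\gamma_nI_{U_n}.
$$

Let $h_n$ be the output of a call on $h=\gamma_nI_{U_n}+Kh$ with tolerance $\tau$.

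By (3.4) and (4.2), $\bar Tw_n(x,x)\le1$. On $U_n$ we have $\gamma_n=2^n/(8H)$. Hence $U_{\Lambda-1}$ is empty and all prices are at most $2$. The values of all these problems are therefore bounded by $2H$, so the calls are short. Put

$$
f(x)=\max\Big\{0,\ \max_{n<\Lambda}\ \max_{[\bar x]=[x]}\big(h_n(\bar x)+w_n(\bar x,x)\big)\Big\}.
$$

We first show that $f$ is a subsolution. Fix $n$ and let $W(\bar x,x)=h_n(\bar x)+w_n(\bar x,x)$. At off-diagonal pairs, and at diagonal pairs with $x\in U_n$, we have $w_n\le\bar Tw_n-\gamma_n$. Also $h_n\le\gamma_n+Kh_n$. By (3.5) and (3.4), $W\le\bar TW\le Tf$ at these pairs. If $x\notin U_n$, then $h_n\le f$ and $r^\sigma\ge0$ give

$$
W(x,x)=h_n(x)\le Kh_n(x)\le Kf(x)\le Tf(x).
$$

Finally, $0\le T0\le Tf$. Thus $f\le Tf$.

We next bound $v$ from above. Let $\gamma=\gamma_\Lambda$ and $h=(I-K)^{-1}\gamma$. Given $x$, take the first $n$ with $x\notin U_n$. Since $w_\gamma\le w_{\gamma_n}\le w_n+\tau$,

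$$
\bar Tw_\gamma(x,x)\le\bar Tw_n(x,x)+\tau\le\gamma(x)+\tau.
$$

Together with (4.1) and (3.5), this gives $\bar T(h+w_\gamma)\le h+w_\gamma+\tau$ at every pair. The fixed point of $\bar T$ is $v$, so Lemma 3.1(a), read on the diagonal, yields $v\le h+H\tau$. On the other hand,

$$
h=(I-K)^{-1}\Big(\gamma_0+\sum_{n<\Lambda}\gamma_nI_{U_n}\Big)\le\tfrac18+\Lambda(f+\tau).
$$

Therefore $v\le\frac12+\Lambda f$, and

$$
v-f\le v-\frac{v-1/2}{\Lambda}\le1-\frac1{2\Lambda}.\qquad∎
$$

Problem (4.1) leaks whenever the controlled state meets the guide. To continue the induction we must therefore handle leaks, even if the original problem has none.

A *home* is a map $o:S\to Y$ with $[o(s)]=s$, together with an action $a_s$ at each $o(s)$, such that

$$
Q(o(s')\mid o(s),a_s)=P(s,s')\quad\text{for all }s,s'.
$$

Thus one can stay at home without leaking. Write $u_o=u\circ o$, $r^o(s)=r(o(s),a_s)$ and $v^o=(I-P)^{-1}r^o$. Note that $v_o$ is the optimal value at home, whereas $v^o$ is the value of staying there.

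The next lemma makes a problem lossless by sending leaked mass home and charging for it. It also adds random termination opportunities, as in [9], so that the returned mass can recover most of the charge.

**Lemma 4.2.** Consider a problem of width $d$ with a home and $v_o-v^o\le3$. Let $u$ be a subsolution with error at most $\delta\le1$, and let $\Lambda^{-O(1)}\le\epsilon\le1$. Using $\Lambda^{O(1)}$ short policy evaluations and short lossless calls of width $d$, one obtains a subsolution $f\ge u$ such that

$$
v-f\le\delta\rho^\pi+2\epsilon\quad\text{for every optimal policy }\pi.
$$

*Proof.* We first adjust $u$ at home. Let $b=\max\{u_o,r^o+Pb\}$, so that $u_o\le b\le v_o$. Lemma 3.2 applies to $-b$, and its calls are policy evaluations. With Lemma 3.1(c), it gives a subsolution $\hat b\ge b-1/H$ of this stopping problem after $O(\Lambda^2)$ short evaluations.

Replace $u_o$ by $\max\{u_o,\hat b\}$. Wherever this changes $u$, we have $\hat b\le r^o+P\hat b$. Thus $u$ remains a subsolution, and now $b-1/H\le u_o\le b$. The function $\xi=(u_o-r^o-Pu_o)^+$ is at most $b-r^o-Pb+1/H$. Hence

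$$
(I-P)^{-1}\xi\le b-v^o+1\le4.
$$

Put

$$
k=\xi/\epsilon,\qquad\phi=1+(I-P)^{-1}k,\qquad\Pi=(I+k-P)^{-1}k,
$$

where $k$ also denotes multiplication by $k$. Then $1\le\phi\le5/\epsilon$ and $\Pi1\le1$. The identity $(I+k-P)(\phi-1)=k\phi$ gives

$$
\Pi\phi=\phi-1\le(1-\epsilon/5)\phi.\tag{4.3}
$$

Define the operator of a lossless problem by

$$
T^\circ z(x)=\max_a\Big\{r(x,a)+\sum_yQ(y\mid x,a)z(y)+\sum_{s'}\ell(s'\mid x,a)\big(z_o(s')-u_o(s')-\delta\big)\Big\}.
$$

Since $v_o\le u_o+\delta$, we have $T^\circ z\le Tz$ whenever $z\le v$. Starting from $f_0=u$, let $z_n$ solve

$$
z=T^\circ z+k(f_n-z).\tag{4.4}
$$

Let $\hat z_n$ be the output of a call on (4.4) with tolerance $\tau=\epsilon^3/50$, and set $f_{n+1}=\max\{f_n,\hat z_n\}$.

Each $f_n$ is a subsolution for $T$. Indeed, if $f_n$ is one, then $v$ is a supersolution of (4.4), so $\hat z_n\le z_n\le v$. Where $\hat z_n>f_n$, it follows that $\hat z_n\le T^\circ\hat z_n\le Tf_{n+1}$. Elsewhere, $f_{n+1}=f_n\le Tf_{n+1}$.

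The identity $k\epsilon=\xi$ and the inequality $f_n\ge u$ give

$$
(1+k)(u_o-\epsilon)\le r^o+P(u_o-\epsilon)+k(f_n)_o.
$$

Choosing the home action in (4.4) shows that $(z_n)_o$ satisfies the reverse inequality. Therefore $(z_n)_o\ge u_o-\epsilon$, and for an optimal policy $\pi$,

$$
T^\circ z_n\ge r^\pi+Q^\pi z_n-(\delta+\epsilon)\ell^\pi.
$$

The function $\underline v=v-(\delta+\epsilon)\rho^\pi$ satisfies $\underline v=r^\pi+Q^\pi\underline v-(\delta+\epsilon)\ell^\pi$. Subtracting (4.4), we obtain

$$
(1+k)(\underline v-z_n)\le Q^\pi(\underline v-z_n)+k(\underline v-f_n).
$$

Let $E_n(s)=\max_{[x]=s}(\underline v-f_n)^+(x)$, which is at most $1$. Taking the maximum of the positive part above each $s$ and using (3.1) gives $\underline v-z_n\le\Pi E_n$.

In particular, $\|z_n-u\|\le3$, so the calls are short. Moreover, $E_{n+1}\le\Pi E_n+\tau$, and (4.3) yields

$$
E_n\le\Big((1-\epsilon/5)^n+\frac{5\tau}\epsilon\Big)\phi\le\epsilon\qquad\text{for }n=\Big\lceil\frac5\epsilon\ln\frac{10}{\epsilon^2}\Big\rceil.
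$$

For this $n$, we have $v-f_n\le(\delta+\epsilon)\rho^\pi+\epsilon$. ∎

Lemma 4.2 makes no progress where an optimal policy almost certainly leaks. At such states, however, lengthening the horizon changes the value very little. We therefore double the horizon repeatedly. A similar continuation is used for linear systems in [1].

**Lemma 4.3.** Consider a problem of width $d$ with a home, in which $0$ is a subsolution, $v\le1$ and $v^o\ge-1$. Let $\Lambda^{-O(1)}\le\eta\le1$. A nonnegative subsolution with error at most $\eta$ is obtained by $\Lambda^{O(1)}$ short policy evaluations and short lossless calls of width $d$.

*Proof.* Set

$$
L=\lceil\log_2(16H/\eta^2)\rceil,\qquad\mu_n=\frac{2^{2-n}}\eta,\qquad\beta=\frac\eta{2L},\qquad\delta_n=\frac\eta4+n\beta.
$$

Let *level $n$* be the problem $z=Tz-\mu_nz$, with value $v_n$. Then $0\le v_n\le v\le1$. Each level has the same home. With $\mu=\mu_n$, the value of staying there is

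$$
\big((1+\mu)I-P\big)^{-1}r^o=v^o-\mu\big((1+\mu)I-P\big)^{-1}v^o\ge-2,
$$

because $|v^o|\le1$. Thus Lemma 4.2 applies at every level.

We construct nonnegative subsolutions $u_n$ of level $n$ with error at most $\delta_n$. Take $u_0=0$, which suffices because $(1+\mu_0)v_0=Tv_0\le1$.

Suppose that $u_n$ is given. Being nonnegative, it is also a subsolution of level $n+1$. Let $\pi$ be optimal at that level, and write $\mu=\mu_{n+1}$. Then

$$
(1+\mu)v_{n+1}=r^\pi+Q^\pi v_{n+1},\qquad(1+2\mu)v_n\ge r^\pi+Q^\pi v_n.
$$

Hence $((1+\mu)I-Q^\pi)(v_{n+1}-v_n)\le\mu$. By (3.3),

$$
v_{n+1}-u_n\le\delta_n+1-\rho^\pi,
$$

where $\rho^\pi$ refers to level $n+1$. The error is therefore at most $\delta_{n+1}$ on $\{\rho^\pi\ge1-\beta\}$, and at most $1$ everywhere. Apply Lemma 4.2 repeatedly with $\epsilon=\beta\eta/16$. By Lemma 3.3, $\Lambda^{O(1)}$ applications give $u_{n+1}$.

Finally, $u_L$ is a subsolution for $T$. Since $Tv_L-v_L\le\mu_L$, we have $v-v_L\le H\mu_L\le\eta/4$. Also $\delta_L=3\eta/4$, so $v-u_L\le\eta$. ∎

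A general problem has no home, but a guide provides one until the guide itself leaks. To find suitable guides, we double the horizon again, now with an optimistic terminal payoff. Where the guide leaks with high probability, its own value is then already accurate.

**Lemma 4.4.** In any problem of width $d$, a halving is performed by $\Lambda^{O(1)}$ short policy evaluations and short lossless calls of width $d$.

*Proof.* After shifting and scaling, $\|v\|\le1$. For $0\le n\le\Lambda$, put

$$
\mu_n=2^{-n},\qquad b_n=\Lambda+1-n,\qquad\delta_n=\frac18+\frac n{4\Lambda}.
$$

Let *level $n$* now be the problem $z=Tz+\mu_n(b_n-z)$, with value $v_n$. The function $v$ is a subsolution of this problem, and $v+b_n+1$ is a supersolution. Therefore

$$
-1\le v\le v_n\le b_n+2.
$$

The bound $v_{n+1}\le b_{n+1}+2$ is equivalent to $\mu_{n+1}(b_{n+1}-v_{n+1})\le\mu_n(b_n-v_{n+1})$. Thus $v_{n+1}$ is a subsolution of level $n$, and $v_{n+1}\le v_n$.

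We construct subsolutions $u_n$ of level $n$ with error at most $\delta_n$. The operator of level $0$ contracts by the factor $1/2$. Hence $O(\Lambda)$ steps of value iteration and Lemma 3.1(c) give $u_0$.

Suppose that $u_n$ is given, and let $\sigma$ be greedy for it. Denote the values of $\sigma$ at the two levels by $v_n^\sigma$ and $v_{n+1}^\sigma$. Then $v_n^\sigma\ge v_n-\delta_n\ge-2$. With $\mu=\mu_{n+1}$, subtracting their equations gives

$$
\big((1+\mu)I-Q^\sigma\big)(v_n^\sigma-v_{n+1}^\sigma)=\mu(b_{n+1}+2-v_n^\sigma)\le\mu(\Lambda+4).
$$

Let $\rho^\sigma$ be the leak probability at level $n+1$. By (3.3) and $v_{n+1}\le v_n$,

$$
v_{n+1}-v^\sigma_{n+1}\le\delta_n+(\Lambda+4)(1-\rho^\sigma).\tag{4.5}
$$

Set $M=\Lambda+5$ and $\beta=1/(8\Lambda M)$. Evaluate $\sigma$ at level $n+1$ with tolerance $1/(8\Lambda)$. This evaluation is short, since $\|v^\sigma_{n+1}\|=O(\Lambda)$. By (4.5), its output is a subsolution with error at most $M$ everywhere and at most $\delta_{n+1}$ on $\{\rho^\sigma\ge1-\beta\}$.

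It remains to describe the round required by Lemma 3.3. Let $u$ be the current subsolution, with error $e=v_{n+1}-u\le\delta\le M$. Shift level $n+1$ by $u$, and pair the shifted problem with $\sigma$. In the rest of this step, $r,Q,P,K,\ell$ refer to the shifted problem.

At each pair $(x,x)$, add an action with reward $r^\sigma(x)$ that moves to $(y,y)$ with weight $K(x,y)$. The diagonal is now a home, and (3.4) remains valid. The value of staying at home is $v^\sigma_{n+1}-u\ge-M$. The function $0$ is a subsolution, and $(\bar x,x)\mapsto e(x)$ is a supersolution by (3.4). Thus the value $\bar v$ of this problem satisfies $0\le\bar v(\bar x,x)\le e(x)\le M$.

Put $E(\bar x)=\max_{[x]=[\bar x]}\big(e(x)-\bar v(\bar x,x)\big)$. For each original action $a$,

$$
\sum_y\Big(Q(y\mid x,a)-\sum_{\bar y}\bar Q(\bar y,y\mid\bar x,x,a)\Big)=\sum_yQ(y\mid x,a)\frac{\ell([y]\mid\bar x,\sigma(\bar x))}{P([x],[y])}\le\ell^\sigma(\bar x).
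$$

Taking an action that attains $e(x)$ in its optimality equation, we obtain $E\le\delta\ell^\sigma+KE$. Hence $E\le\delta\rho^\sigma$.

Divide the rewards by $M$, apply Lemma 4.3 with $\eta=\beta/(16M)$, and scale back. This gives a nonnegative subsolution $W\ge\bar v-\beta/16$. By (3.4), $f(x)=\max_{[\bar x]=[x]}W(\bar x,x)$ is a subsolution of the shifted problem. Taking $\bar x=x$, we find that $u+f\ge u$ is a subsolution of level $n+1$ with error at most

$$
\delta\rho^\sigma+\beta/16\le\delta\rho^\sigma+\beta\delta_{n+1}/2.
$$

By Lemma 3.3, $\Lambda^{O(1)}$ rounds give $u_{n+1}$.

At the last level, $v_\Lambda-Tv_\Lambda=\mu_\Lambda(1-v_\Lambda)\le2\mu_\Lambda$. Therefore $0\le v_\Lambda-v\le2H\mu_\Lambda\le1/128$. Since $\delta_\Lambda=3/8$, we conclude that $\|u_\Lambda-v\|\le1/2$. ∎

The four lemmas combine to give the main result of this section.

**Theorem 4.5.** In every control problem of width $d\ge1$, a halving is performed by $\Lambda^{O(d)}$ short policy evaluations and local updates. Each auxiliary problem has at most $(d!)^2$ states above each original environment state, and its transitions project to positive entries of $P$.

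*Proof.* Let $N_d$ be the cost of a halving, with $N_0=0$. A short call of width $d-1$ costs $O(\Lambda)(N_{d-1}+1)$. By Lemma 3.1(c), a short lossless call of width $d$ is answered by $O(\Lambda^2)$ applications of Lemma 4.1. Apart from their calls, Lemmas 4.1–4.4 use $\Lambda^{O(1)}$ local updates. Lemma 4.4 therefore gives

$$
N_d\le\Lambda^{O(1)}(N_{d-1}+1),
$$

and so $N_d\le\Lambda^{O(d)}$.

Only pairing enlarges the state space. At width $j$, the pairing in Lemma 4.4 multiplies the number of states by at most $j$. Forming (4.1) multiplies it by at most $j-1$. Starting from $d$ states, every resulting product is at most $(d!)^2$. Every construction moves only along transitions of the preceding environment. ∎

**Remark.** Some restriction on the width appears unavoidable. Every language in P has a public-coin interactive proof with a logarithmic-space, polynomial-time verifier [12]. The configurations of that verifier form a control problem of polynomial size and horizon. An approximation algorithm of polylogarithmic parallel depth and polynomial work for unrestricted width would therefore give P = NC.

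## 5 Computation of the value and an approximate equilibrium

### 5.1 Computation of the value

We first put (2.3) in the form used in Lemma 3.2. By Assumption 2.1(a),

$$
\mathbb I_\alpha u(x)=\max_{\lambda\in\mathcal P(A(x))}\Big\{\min_br(x,\lambda,b)+\alpha(x)\sum_{y\in D^c}p(y\mid x,\lambda)u(y)\Big\},
$$

where $\mathcal P(A(x))$ is the set of mixed actions. This is a linear program over the polyhedron

$$
\{(\lambda,t):\lambda\in\mathcal P(A(x)),\ t\le r(x,\lambda,b)\text{ for all }b\},
$$

which does not depend on $u$. Take its finitely many vertices as the actions of a control problem on $Y=D^c$. Give $(\lambda,t)$ the reward $t/V_0(x)$, and set

$$
Q(y\mid x,\lambda)=\alpha(x)p(y\mid x,\lambda)\frac{V_0(y)}{V_0(x)},\qquad P(s,s')=\bar\alpha\,p_0(s'\mid s)\frac{V_0(s')}{V_0(s)}.\tag{5.1}
$$

Add a stopping action with reward $g_1/V_0$ and kernel $0$. Assumption 2.1(b) gives (3.1), and Assumption 2.1(c) gives $P1\le1-1/H$. This control problem has width $d$. If $T$ is its operator, then $u^*=J/V_0$ satisfies

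$$
u^*=\min\{g,Tu^*\},\qquad g=\max\{g_1,g_2\}/V_0.\tag{5.2}
$$

**Algorithm I (Approximation of the value).**

Step 1 (Initialization). Input $\delta>0$. Form (5.1)–(5.2), and set $u=0$ and $\Delta=c_0$.

Step 2 (Stopping rule). If $\Delta\le\delta$, return $J_\delta=V_0u$.

Step 3 (Halving). Update $u$ by Lemma 3.2, answering its calls by Theorem 4.5. Replace $\Delta$ by $\Delta/2$ and return to Step 2.

**Theorem 5.1.** There is an absolute constant $C$ such that, under Assumption 2.1, the following statements hold.

(a) The output of Algorithm I satisfies $|J_\delta-J|\le\delta V_0$ on $D^c$.

(b) The algorithm uses at most

$$
\Lambda^{Cd}\log_2(2+c_0/\delta)
$$

policy evaluations and local updates.

(c) Each evaluation has at most $(d!)^2$ states above each $s\in S$, and its transitions project to transitions of $p_0$.

*Proof.* Initially $\|u-u^*\|\le c_0$, and Lemma 3.2 preserves the inequality $\|u-u^*\|\le\Delta$. This proves (a). Each execution of Step 3 makes $O(\Lambda)$ short calls of width $d$, and each call takes $O(\Lambda)$ halvings. Parts (b) and (c) follow from Theorem 4.5. ∎

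For infinite $S$, Theorem 5.1 is a reduction to infinite linear systems. For finite $S$, we combine it with the following result of Ahmadinejad, Jambulapati, Saberi and Sidford [1, Theorem 2], using the solver of Cohen et al. [7] as its subroutine.

*Let $Q$ be a nonnegative $n\times n$ matrix with at most $N\ge n$ nonzero entries and row sums at most $1-1/H$. Given $f$ and $\eta\in(0,1)$, a randomized algorithm finds $z$ with $\|f-(I-Q)z\|_2\le\eta\|f\|_2$, with probability at least $1/2$, in $N\log^{O(1)}(NH/\eta)$ arithmetic operations.*

The conditioning parameter in [1] is the larger of the $1$-norm and the $\infty$-norm of $(I-Q)^{-1}$. Here it is at most $nH$.

**Theorem 5.2.** Suppose that Assumption 2.1 holds, that $S$ is finite, and that $p_0$ has $N$ positive entries. Fix $d$ and an upper bound on the sizes of the action sets. Then Algorithm I can be implemented so that its output always satisfies Theorem 5.1(a), and its expected number of arithmetic operations is

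$$
O\big(N\log^{O(1)}(NH)\,\Lambda^{Cd}\log(2+c_0/\delta)\big).
$$

The leading constant depends only on $d$ and the action bound.

*Proof.* Each auxiliary problem has $O(N)$ states and transitions. Each level of the recursion adds at most one action per state. Thus a local update costs $O(N)$ operations.

Consider an evaluation $u=f+Qu$ with $n$ states and tolerance $\tau$. Since it is short, we know $u^0$ whose residual $f'=f+Qu^0-u^0$ satisfies $\|f'\|\le H^{O(1)}\tau$. Apply the cited solver to $f'$ with a suitable $\eta=n^{-1/2}H^{-O(1)}$. With probability at least $1/2$, the corrected vector has residual at most $\tau/(3H^2)$ in the supremum norm.

This condition can be checked, so we repeat until it holds. The vector is then within $\tau/(3H)$ of the solution, and Lemma 3.1(c) gives the required subsolution. Summing over the evaluations proves the bound. ∎

### 5.2 Computation of an $\varepsilon$-Nash equilibrium

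We now pass from the approximate value to strategies, following the verification method of [10].

**Algorithm II (Computation of an $\varepsilon$-Nash equilibrium).**

Step 1 (Value). Input $\varepsilon>0$, and run Algorithm I with $\delta=\varepsilon/(2H)$.

Step 2 (Controls). At each $x\in D^c$, let $\pi^1_\varepsilon(x)$ and $\pi^2_\varepsilon(x)$ be optimal mixed actions in the matrix game (2.2) with $u=J_\delta$. On $D$, choose them arbitrarily.

Step 3 (Stopping). Let $\theta^k_\varepsilon$ be the entrance time of $D^k_\varepsilon\subset D^c$, where

$$
D^1_\varepsilon=\{g_1\ge J_\delta-\delta V_0\},\qquad D^2_\varepsilon=\{g_2\le J_\delta+\delta V_0\}.
$$

**Theorem 5.3.** Under Assumption 2.1, Algorithm II returns an $\varepsilon$-Nash equilibrium with weight $V_0$. It uses $\Lambda^{O(d)}\log(2+c_0/\varepsilon)$ policy evaluations and local updates. Under the hypotheses of Theorem 5.2, the operation bound of that theorem holds with $\varepsilon$ in place of $\delta$ and a larger absolute constant $C$.

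*Proof.* The entries of (2.2) for $J$ and for $J_\delta$ differ by at most $\delta V_0(x)$. Hence each $\pi^k_\varepsilon(x)$ is $2\delta V_0(x)$-optimal in the matrix game for $J$.

Outside $D^1_\varepsilon$ we have $J>g_1$, so (2.3) gives $J\le\mathbb I_\alpha J$ and $J\le g_2$. On $D^1_\varepsilon$ we have $g_1\ge J-2\delta V_0$.

Let player 1 use $(\pi^1_\varepsilon,\theta^1_\varepsilon)$ against an arbitrary strategy, and extend $J$ by zero to $D$. Let $\mathcal G_t$ denote the history at time $t$. On $\{t<\theta\}$,

$$
J(X_t)\le E_x\big[r(X_t,A_t,B_t)+\alpha(X_t)J(X_{t+1})\mid\mathcal G_t\big]+2\delta V_0(X_t).
$$

When $\theta<\infty$, the terminal payment is at least $J(X_\theta)-2\delta V_0(X_\theta)$.

Multiply by $\Gamma_t$ and sum over $t<\theta\wedge n$. Assumption 2.1(c) gives

$$
E_x[\Gamma_tV_0(X_t)]\le(1-1/H)^tV_0(x).
$$

Thus all the sums converge absolutely, and the contribution of $\{\theta>n\}$ at time $n$ tends to zero. Letting $n\to\infty$ yields

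$$
J(x,\pi^1_\varepsilon,\theta^1_\varepsilon,\pi^2,\theta^2)\ge J(x)-2\delta HV_0(x)=J(x)-\varepsilon V_0(x).
$$

Outside $D^2_\varepsilon$ we have $J<g_2$, and therefore $J\ge\mathbb I_\alpha J$. Moreover, $g_1\le J$ on $D^c$, and $g_2\le J+2\delta V_0$ on $D^2_\varepsilon$. The same summation shows that player 2 guarantees at most $J(x)+\varepsilon V_0(x)$.

The cost bounds follow from Theorems 5.1 and 5.2, since $\log(1/\delta)=\log(1/\varepsilon)+O(\Lambda)$. ∎

**Corollary 5.4.** The bounds of Theorems 5.1–5.3, with a larger absolute constant $C$, also hold for Markov decision processes without stopping that satisfy the same hypotheses. In particular, for every fixed $d$, discounted optimal switching among $d$ modes on an arbitrary finite Markov chain is solved to accuracy $\varepsilon$ in nearly linear expected time, with polylogarithmic dependence on $H$ and $c_0/\varepsilon$.

*Proof.* The value without stopping is at most $c_0HV_0$ in absolute value. Form (5.1) without the stopping action, and apply Theorem 4.5 repeatedly, starting from $0$. As in the proof of Theorem 5.3, a greedy policy for an approximation within $\varepsilon V_0/(2H)$ loses at most $\varepsilon V_0$. In a switching problem, the action is the next mode, and the switching cost is part of the reward. ∎

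**Remark.** Compared with [10], these results restrict the transition law by Assumption 2.1(a)–(b). In return, the dependence on the horizon falls from linear to polylogarithmic. The set $\{g_1\ne g_2\}$ may be infinite, and no ordering of $g_1$ and $g_2$ is needed. For unbounded rewards, our guarantee is weighted by $V_0$ rather than uniform.

## 6 A queueing game with tariff switching and unbounded rewards

We modify the service agreement of [10]. The number of unfinished tasks is an uncontrolled birth–death chain on $S=\{0,1,\dots\}$, with arbitrary transition probabilities. The agreement offers $d$ tariffs. In each period, the client (player 1) selects the next tariff $a$ and pays $k_{ia}$ to move from the current tariff $i$. The number of changes is unrestricted. Either the client or the provider (player 2) may end the agreement.

The rewards are

$$
r((s,i),a)=h_is-f_i-k_{ia},\qquad g_j(s,i)=\zeta_{ji}+\eta_{ji}s\quad(j=1,2).\tag{6.1}
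$$

Here $h_i$ is the compensation per unfinished task and $f_i$ is the fee. All coefficients are bounded in absolute value by $c>0$. The discount factors satisfy $\alpha(s,i)\le\bar\alpha<1$, and $D=\varnothing$.

**Proposition 6.1.**

(a) The model (6.1) satisfies Assumption 2.1 with $V_0(s)=s+2/(1-\bar\alpha)$, $c_0=3c$ and $H\le2/(1-\bar\alpha)$.

(b) For fixed $d$, the values at all states with $s\le n$ can be computed within $\delta V_0$ in an expected

$$
O\big((n+H)\log^{O(d)}(2+n+H+c_0/\delta)\big)
$$

arithmetic operations.

*Proof.* (a) Parts (a) and (b) of Assumption 2.1 hold by construction. The queue grows by at most one per period, so we may take $m=1+(1-\bar\alpha)/2$. Then $\bar\alpha m\le1-(1-\bar\alpha)/2$. The reward bounds follow from (6.1).

(b) Let $t=\lceil H\ln(2+4c_0/\delta)\rceil$. Truncate the queue at level $n+t$, make that level absorbing, and put it in the failure set. Assumption 2.1 still holds with the same constants. Let $J'$ be the new value, extended by zero to the failure set.

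The ratio $|J-J'|/V_0$ is at most $2c_0$. By (2.3), at a level $s<n+t$ it is at most $1-1/H$ times its maximum over the levels up to $s+1$. Hence, for $s\le n$, it is at most $2c_0(1-1/H)^t\le\delta/2$. The truncated chain has $O(n+t)$ transitions, and Theorem 5.2 with accuracy $\delta/2$ completes the proof. ∎

On the same truncation, the usual bound for value iteration is of order $(n+H)H$, up to logarithmic factors. For every fixed number of tariffs, Proposition 6.1 replaces the second factor $H$ by a polylogarithmic one.
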